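\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\pa}{\partial}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\finpf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Feedback Rigidity for Boundary Controlled Equations of Kuramoto-Sivashinsky Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We classify, up to feedback equivalence near zero, the nonlinear systems $v_t+v_{xxxx}+\lambda v_{xx}+av=G(v,v_x,v_{xx})$ on an interval with hinged ends and one curvature control. Here $\lambda$ and $a$ are constants, and $G$ is analytic and at least quadratic. When $G=0$, the Fredholm transform of Coron and L\"u is an equivalence which changes $a$. We prove that, when $G\neq0$, two such systems are equivalent only if they differ by a dilation of the unknown. The equivalences are smooth maps of the state which leave the control free. They may be nonlocal and may lose finitely many derivatives. We also let $G$ depend on $v_{xxx}$ and allow feedback in all the boundary conditions. Then an equation is feedback linearizable only if a pointwise substitution, possibly combined with the Hopf-Cole transform, linearizes it. In particular, the Kuramoto-Sivashinsky equation is not feedback linearizable from the boundary.
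\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B17, 93B18, 93C20, 35K58.

\medskip

\noindent{\bf Key Words}. Kuramoto-Sivashinsky equation, feedback equivalence, feedback linearization, Fredholm transform, resonance.

\section{Introduction}

We study the control systems
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
v_t+v_{xxxx}+\lambda v_{xx}+av=G(v,v_x,v_{xx}),\qquad x\in(0,1),\\[1mm]
v(t,0)=v(t,1)=v_{xx}(t,1)=0,\\[1mm]
v_{xx}(t,0)=f(t).
\end{array}
\right.
\end{equation}
Here $\lambda,a\in\R$, the control is $f$, and $G$ is real analytic near $0\in\R^3$, with $G(0)=0$ and $G'(0)=0$. We denote this system by $\Sigma(\lambda,a,G)$. The Kuramoto-Sivashinsky (K-S) equation corresponds to $a=0$ and $G=-vv_x$. The class also contains the Swift-Hohenberg equation ($G=-v^3$) and the Cahn-Hilliard equation ($G=(v^3)_{xx}$).

A {\it trajectory} is a function $v\in C^0((t_0,t_1);C^2([0,1]))$ which satisfies the first line of \eqref{sys} in the sense of distributions, and satisfies the second line. The third line then defines the control. A trajectory is {\it smooth} if it belongs to $C^\infty((t_0,t_1)\times[0,1])$.

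\begin{definition}\label{def}
Let $\Sigma=\Sigma(\lambda,a,G)$ and $\wt\Sigma=\Sigma(\wt\lambda,\wt a,\wt G)$. A transformation from $\wt\Sigma$ to $\Sigma$ is a $C^\infty$ map $\Phi$ from a neighborhood of $0$ in some $C^k([0,1])$ into $C^2([0,1])$, with $\Phi(0)=0$, such that $t\mapsto\Phi(w(t))$ is a trajectory of $\Sigma$ whenever $w$ is a smooth trajectory of $\wt\Sigma$ staying in this neighborhood.

The two systems are feedback equivalent if there are transformations $\Phi$ from $\wt\Sigma$ to $\Sigma$ and $\wt\Phi$ from $\Sigma$ to $\wt\Sigma$ which are inverse to first order. This means that $\wt\Phi'(0)\Phi'(0)w=w$ for every smooth trajectory $w$ of $\Sigma(\wt\lambda,\wt a,0)$ such that $\Phi'(0)w$ is smooth.
\end{definition}

The definition is deliberately wide. The map $\Phi$ need not be local or triangular, and the feedback law is whatever $\Phi$ induces on the trace $w_{xx}(t,0)$. Since $k$ is arbitrary, $\Phi$ may depend on finitely many time derivatives of the control, as in the endogenous dynamic feedbacks of \cite{FLMR}.

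Let us recall what is known. In finite dimension, Brunovsk\'y \cite{Bru} proved that controllable single-input linear systems of the same dimension are all feedback equivalent. The nonlinear systems which are equivalent to linear ones were characterized in \cite{JR}, and the quadratic invariants of the others were computed in \cite{KK}.

In \cite{CL}, following their work \cite{CLkdv} on the Korteweg-de Vries equation, Coron and L\"u constructed an invertible Fredholm transform
\begin{equation}\label{fred}
v\longmapsto v-\int_0^1k(\cdot,y)v(y)\,dy
\end{equation}
from $\Sigma(\lambda,0,0)$ to $\Sigma(\lambda,a,0)$, for $\lambda>0$ and $a$ outside explicit countable sets. Their kernel satisfies $k_y(x,0)=0$, so that the transform works for every control and is a feedback equivalence. In later papers this condition is written $TB=B$. They deduced the local rapid stabilization of the K-S equation by treating $vv_x$ as a perturbation.

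The method was extended to other equations in \cite{CGM,GHXZ}, to abstract systems in \cite{BH,HL}, and made quantitative in \cite{GHMXZ}. In \cite{BKS}, it was applied to the K-S equation with two controls and variable anti-diffusion. In all these works the transform is linear.

Nonlinear transforms which remove a nonlinearity exactly are known for some equations of lower order. In \cite{VK}, Volterra series were used for second order parabolic equations with Volterra nonlinearities. Transport equations were treated in \cite{Kr}, and the Burgers equation in \cite{KMV}.

It is therefore natural to ask whether \eqref{fred} is the first term of a nonlinear transform, which takes the K-S system to a damped linear system, or at least to a damped K-S system. Our main result answers this question and classifies all the nonlinear systems \eqref{sys}.

\begin{theorem}\label{th1}
Assume that $G$ or $\wt G$ is not identically zero. Then $\Sigma(\lambda,a,G)$ and $\Sigma(\wt\lambda,\wt a,\wt G)$ are feedback equivalent if and only if
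$$
\wt\lambda=\lambda,\qquad \wt a=a,\qquad \wt G(\cdot)=c^{-1}G(c\,\cdot)\ \text{ near $0$, for some } c\in\R\setminus\{0\}.
$$
\end{theorem}

Thus any nonlinear term, of whatever degree, turns the whole equation into a feedback invariant. This includes the coefficient $a$, which \eqref{fred} changes almost at will in the linear case. No restriction on $\lambda$ is needed.

\begin{remark}
If $G$ and $\wt G$ are multiples of $vv_x$, the proof only uses that $\Phi$ and $\wt\Phi$ are of class $C^2$ with values in $L^2(0,1)$, the boundary conditions being understood by transposition.
\end{remark}

One may hope that more controls would help. In the next result no boundary condition is imposed on the nonlinear equation, so all its boundary values are available for feedback. We also enlarge the class to
\begin{equation}\label{gen}
v_t+v_{xxxx}+\lambda v_{xx}+av=G(v,v_x,v_{xx},v_{xxx}),\qquad x\in(0,1),
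\end{equation}
where $G$ is real analytic near $0\in\R^4$, $G(0)=0$ and $G'(0)=0$.

\begin{theorem}\label{th2}
The following two properties are equivalent.
\begin{enumerate}
\item[(i)] There is a $C^\infty$ map $\Phi$ from a neighborhood of $0$ in some $C^k([0,1])$ into $C^3([0,1])$ which sends the small smooth trajectories of $\Sigma(\lambda,a,0)$ to distribution solutions of \eqref{gen}, and such that $\Phi(0)=0$ and $\Phi'(0)=J(\pa_x)$ for a nonzero polynomial $J$.
\item[(ii)] An analytic substitution $v=\kappa(u)$, with $\kappa(0)=0$ and $\kappa'(0)\ne0$, turns \eqref{gen} either into $u_t+u_{xxxx}+\lambda u_{xx}+au=0$ or, with $a=0$, into
\begin{equation}\label{HC}
u_t+\pa_x\big[(\pa_x+u)^3u+\lambda(\pa_x+u)u\big]=0.
\end{equation}
\end{enumerate}
If $G$ does not depend on $v_{xxx}$, these properties hold only when $G=0$.
\end{theorem}

\begin{remark}
Suppose that \eqref{gen}, controlled by $v_{xx}(t,0)$ and by any of the other three boundary values in \eqref{sys}, is equivalent to a linear control system. Composing the equivalence with the inverse of its differential gives (i) with $J=1$. So (ii) is necessary for feedback linearization. Equation \eqref{HC} belongs to the Burgers hierarchy and comes from the linear equation by the Hopf-Cole transform $u=w_x/(1+w)$. A general $J$ is allowed in (i) in order to include this transform.
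\end{remark}

For the K-S equation we can also exclude time-varying transforms. We can exclude the Volterra transforms of the backstepping method as well, even if they are only required to work in closed loop.

\begin{theorem}\label{th3}
Let $\lambda,\wt\lambda,\wt a\in\R$ and $T>0$, and consider
\begin{equation}\label{KS}
v_t+v_{xxxx}+\lambda v_{xx}+vv_x=0,\qquad x\in(0,1).
\end{equation}
\begin{enumerate}
\item[(i)] Let $\mathcal O$ be a neighborhood of $0$ in $C^k([0,1])$. Let $\Phi:(0,T)\times\mathcal O\to L^2(0,1)$ be continuous together with $\pa_w\Phi$ and $\pa_w^2\Phi$, and satisfy $\Phi(t,0)=0$ and $\pa_w\Phi(t,0)w=w$. Then $\Phi$ does not send all small smooth trajectories of $\Sigma(\lambda,0,0)$ to distribution solutions of \eqref{KS}.
\item[(ii)] Let $\Phi$ be a $C^2$ map from a neighborhood of $0$ in $L^2(0,1)$ into $L^2(0,1)$, with $\Phi(0)=0$. Assume that $\Phi(w)|_{(x_0,1)}=\Phi_0(w|_{(x_0,1)})$ for some $x_0\in(0,1)$, where $\Phi_0'(0)$ is invertible on $L^2(x_0,1)$. Then $\Phi$ does not send all small solutions of $\Sigma(\wt\lambda,\wt a,0)$ with zero control to weak solutions of \eqref{KS} with $v(t,1)=v_{xx}(t,1)=0$.
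\end{enumerate}
\end{theorem}

\begin{remark}
These theorems do not exclude a non-triangular conjugacy between two fixed closed-loop systems. Nor do they concern transforms with memory, or transforms defined only on spaces of analytic functions such as those used in \cite{LRR}.
\end{remark}

Here is the idea of the proofs. A control $e^{st}$, with $s$ large and away from the negative axis, creates waves $e^{st-\rho x}$ with $\re\rho>0$ and $\rho^4\sim-s$. Through a quadratic term, two such waves create a third one. To leading order, its amplitude has the denominator
$$
(\rho_1+\rho_2)^4-\rho_1^4-\rho_2^4=2\rho_1\rho_2(2\rho_1^2+3\rho_1\rho_2+2\rho_2^2),
$$
which vanishes at $\rho_{1,2}=1\pm\ii\sqrt7$. A linearizing transform would give a response which is holomorphic in $(s_1,s_2)$ and polynomially bounded. Hence a free wave of frequency $s_1+s_2$ would have to cancel the pole. When $s_1+s_2$ crosses the negative axis, however, this free wave becomes exponentially increasing in $x$. Its amplitude must be extremely small there, and by holomorphy it is extremely small everywhere. So the pole cannot be cancelled, and its position and residue are invariants. For equations of order two and three, the denominators $2\rho_1\rho_2$ and $3\rho_1\rho_2(\rho_1+\rho_2)$ have no zero with $\re\rho_1,\re\rho_2>0$, and this obstruction does not arise.

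Some ingredients come from elsewhere. The vanishing of a symbol on a resonance set is a classical test of integrability \cite{ZS}. Divisibility by polynomials like the one above is the basis of the symbolic method of \cite{SW}. Recovering an equation from the interaction of small waves is a standard device in inverse problems \cite{KLU}. The new step is the continuation argument, which shows that arbitrary nonlocal transforms on a bounded interval obey such algebraic constraints, even with one control.

The paper proceeds as follows. Section \ref{s2} introduces the boundary waves and their resonances. Section \ref{s3} contains the continuation argument. Theorems \ref{th1}, \ref{th2} and \ref{th3} are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}. Two auxiliary lemmas are proved in the appendices.

\section{Boundary waves and their resonances}\label{s2}

From now on functions are complex valued, and real multilinear maps are complexified. A tilde marks the objects attached to $\wt\Sigma$. Put
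$$
P(\rho)=\rho^4+\lambda\rho^2+a,\qquad \cP=P(\pa_x).
$$
The three homogeneous boundary conditions are
\begin{equation}\label{bc}
V(0)=V(1)=V''(1)=0.
\end{equation}
By interpolation, for $s\in\C$, $l\ge0$ and $V\in L^2(0,1)$, with no boundary condition,
\begin{equation}\label{ell}
|V|_{H^{l+4}}\le C_l(1+|s|)^{C_l}\big(|V|_{L^2}+|(s+\cP)V|_{H^l}\big).
\end{equation}

Let $G^{(n)}$ be the $n$-th differential at $0$ of the map $v\mapsto G(v,v_x,\dots)$. Its {\it symbol} $g_n$ is defined by
$$
G^{(n)}(e^{-\rho_1x},\dots,e^{-\rho_nx})=g_n(\rho_1,\dots,\rho_n)\,e^{-(\rho_1+\dots+\rho_n)x}.
$$
It is a symmetric polynomial, and it determines the Taylor term of degree $n$ of $G$. Its degree in each variable is at most $2$ for \eqref{sys} and at most $3$ for \eqref{gen}.

Let $N=\{1,\dots,n\}$. For $s\in\C^n$ and a nonempty $I\subset N$, put $s_I=\sum_{i\in I}s_i$, and let $\sigma=s_N$. Given functions $W_I$ indexed by these sets, put
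$$
G[W]_I=\sum G^{(l)}(W_{I_1},\dots,W_{I_l}),
$$
where the sum runs over the partitions $\{I_1,\dots,I_l\}$ of $I$ with $l\ge2$. We define $\Phi[W]_I$ in the same way from the differentials of $\Phi$ at $0$. The next lemma, proved in Appendix \ref{appA}, is the only way in which we use that $\Phi$ maps trajectories to trajectories.

\begin{lemma}\label{jets}
Let $\Phi$ be a transformation from $\wt\Sigma$ to $\Sigma$, let $S=\Phi'(0)$ and let $s\in\C^n$. Assume that the smooth functions $W_I$ satisfy \eqref{bc} and $(s_I+\wt\cP)W_I=\wt G[W]_I$ for all $I$. Then the functions
\begin{equation}\label{VI}
V_I=SW_I+\Phi[W]_I
\end{equation}
are smooth and satisfy \eqref{bc} and $(s_I+\cP)V_I=G[V]_I$.
\end{lemma}

We shall take $s=\tau^4z$ with $\tau\to+\infty$. A {\it family} on an open set $U\subset\C^n$ is a function $F(\tau,z)$ which, on each relatively compact open subset of $U$, is defined and holomorphic in $z$ for all large $\tau$. No regularity in $\tau$ is required. A family is {\it tame} if, on each compact set, it is $O(\tau^C)$ for some $C$. It is {\it negligible} if, on each compact set, it is $O(\tau^{-C})$ for every $C$. For families of functions of $x$, these bounds are required in each space $H^l(0,1)$. We write $F_1\approx F_2$ if $F_1-F_2$ is negligible.

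\begin{lemma}\label{prop}
If $U$ is connected, a tame family on $U$ which is negligible on a nonempty open subset is negligible on $U$.
\end{lemma}

{\it Proof of Lemma \ref{prop}.} Let $U_0$ be the open set of points near which the family is negligible. Let $z\in U_0$, and assume that the closed ball of radius $2d$ about $z$ lies in $U$. Let $M(d')$ be the supremum of a given norm of the family on the ball of radius $d'$ about $z$. Hadamard's three circles theorem, on the complex lines through $z$, gives $M(d)\le M(\delta)^\theta M(2d)^{1-\theta}$ for $0<\delta<d$, where $\theta\in(0,1)$ does not depend on $\tau$. Hence $U_0$ contains the ball of radius $d$ about $z$. It follows that $U_0$ is closed in $U$. \finpf

Let $\varrho(\xi)$ be the odd function, holomorphic for large $|\xi|$, defined by
\begin{equation}\label{varrho}
P(\varrho(\xi))=\xi^4,\qquad \varrho(\xi)=\xi-\frac{\lambda}{4\xi}+\frac{\lambda^2-8a}{32\xi^3}+O(\xi^{-5}).
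\end{equation}
On $\C_*=\C\setminus(-\infty,0]$, put $\xi_\pm(s)=e^{\pm\ii\pi/4}s^{1/4}$. The maps $\xi_+$ and $\xi_-$ are bijections onto the open first and fourth quadrants, respectively. For large $s\in\C_*$, put
$$
\rho_\pm(s)=\varrho(\xi_\pm(s)),\qquad \Delta(s)=\rho_+(s)^2-\rho_-(s)^2.
$$
Then $s+\cP=(\pa_x^2-\rho_+^2)(\pa_x^2-\rho_-^2)$.

If $s$ is not one of the real numbers $-P(\ii l\pi)$, $l\geq1$, the solutions of $(s+\cP)V=0$ which satisfy \eqref{bc} are the multiples of one function $R(s)$. We normalize it by $R(s)''(0)=1$. It is holomorphic in $s$, and for large $s\in\C_*$,
\begin{equation}\label{R}
R(s)(x)=\frac1{\Delta(s)}\Big(\frac{\sinh\rho_+(1-x)}{\sinh\rho_+}-\frac{\sinh\rho_-(1-x)}{\sinh\rho_-}\Big).
\end{equation}

For a vector of signs $\bj\in\{\pm1\}^n$, put
$$
\rho^\bj=(\rho_{j_1}(s_1),\dots,\rho_{j_n}(s_n)),\qquad p_\bj=\sum_{i=1}^n\rho_{j_i}(s_i),\qquad c_\bj=\prod_{i=1}^n\frac{j_i}{\Delta(s_i)}.
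$$
For a rational function $g$ of $n$ variables, put
$$
E[g](x)=\sum_\bj c_\bj\,g(\rho^\bj)\,e^{-p_\bj x}.
$$
If $g$ is a Laurent polynomial, $E[g]$ is tame on $\C_*^n$. By \eqref{R}, on each compact subset of $\C_*^n$ there is $c>0$ such that, in every $H^l$,
\begin{equation}\label{GR}
G^{(n)}(R(s_1),\dots,R(s_n))=E[g_n]+O(e^{-c\tau}).
\end{equation}

For $n\ge2$, the {\it resonance polynomial} and its leading part are
$$
\Omega_n(\rho)=P\Big(\sum_i\rho_i\Big)-\sum_iP(\rho_i),\qquad
\omega_n(\rho)=\Big(\sum_i\rho_i\Big)^4-\sum_i\rho_i^4.
$$
In particular,
$$
\Omega_2=\rho_1\rho_2\,Q-a,\qquad Q=4\rho_1^2+6\rho_1\rho_2+4\rho_2^2+2\lambda.
$$
Since $\Omega_n(\rho^\bj)=\sigma+P(p_\bj)$, we have $(\sigma+\cP)E[g]=E[\Omega_ng]$. When $\sigma\in\C_*$, we also have
\begin{equation}\label{fact}
\Omega_n(\rho^\bj)=\big(p_\bj^2-\rho_+(\sigma)^2\big)\big(p_\bj^2-\rho_-(\sigma)^2\big).
\end{equation}
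We put $\Pi=\prod_\bj\Omega_n(\rho^\bj)$, and we work on the open sets
$$
D_n=\{z\in\C^n:\ z_I\in\C_*\text{ for all }\emptyset\ne I\subsetneq N\},\qquad
D_n^*=\{z\in D_n:\ z_N\in\C_*\}.
$$
The set $D_n^*$ is connected. Indeed, it is stable under $z\mapsto z+(t,\dots,t)$ for $t\geq0$, and it contains the convex set where all $\re z_i>0$.

\begin{lemma}\label{point}
For every $n\ge2$ there are $z^*\in D_n^*$ and $\bj^*\in\{\pm1\}^n$ such that the numbers $\xi_i^*=\xi_{j_i^*}(z_i^*)$ have the following properties.
\begin{enumerate}
\item[(a)] $\sum_i\xi_i^*=\xi_+(z_N^*)$, $\omega_n(\xi^*)=0$ and $\pa_1\omega_n(\xi^*)\ne0$.
\item[(b)] $\omega_n(\xi_{j_1}(z_1^*),\dots,\xi_{j_n}(z_n^*))\ne0$ for $\bj\ne\bj^*$.
\item[(c)] $\sum_i(\xi_i^*)^{-l}\ne(\sum_i\xi_i^*)^{-l}$ for $l=1$ and $l=3$.
\end{enumerate}
\end{lemma}

{\it Proof of Lemma \ref{point}.} We choose $\xi^*$ and put $z_i^*=-(\xi_i^*)^4$. Given (a), property (b) says that $\sum_i\xi_{j_i}(z_i^*)$ and $\sum_i\xi_i^*$ have different fourth powers.

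For $n=2$, take
$$
\xi_1^*=e^{\ii\pi/12}(1+\ii\sqrt7),\qquad \xi_2^*=e^{\ii\pi/12}(1-\ii\sqrt7),\qquad \bj^*=(+,-).
$$
Then $\omega_2(\xi^*)=0$. The numbers $\xi_1^*$ and $\xi_1^*+\xi_2^*$ lie in the open first quadrant, and $\xi_2^*$ lies in the open fourth quadrant. Moreover $|\xi_1^*+\xi_2^*|=2\ne|\xi_1^*|$. This gives $z^*\in D_2^*$ and (a). For the three other choices of signs, the sum has modulus $\sqrt2(1+\sqrt7)$ or $2\sqrt7$, which gives (b). Property (c) reads $1/4\ne1/2$ and $-5/64\ne1/8$.

For $n\ge3$, keep $\xi_2^*$, and take $\xi_i^*=\delta e^{\ii\pi/4}$ and $j_i^*=+$ for $i\ge3$, with $\delta>0$ small. By the implicit function theorem, a small change of $\xi_1^*$ restores $\omega_n(\xi^*)=0$. Each $z_I^*$ is positive or close to one of the three partial sums of the case $n=2$. Hence $z^*\in D_n^*$ and (a) holds. If $(j_1,j_2)\ne(+,-)$, then (b) follows by continuity. Otherwise the two sums differ by a nonzero number of size $O(\delta)$, and (b) holds again. Finally, the left side of (c) tends to infinity as $\delta\to0$, while the right side stays bounded. \finpf

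The function $\tau^{-4}\Omega_n(\tau\eta)$ is a polynomial in $(\eta,1/\tau)$ which equals $\omega_n(\eta)$ at $1/\tau=0$. By (a), its zero set near $(\xi^*,0)$ is a holomorphic graph $\eta_1=\eta_1(\eta',1/\tau)$ over a small polydisc, where $\eta'=(\eta_2,\dots,\eta_n)$. We call the corresponding points $\rho=\tau\eta$, with $\tau>0$, the {\it resonant points}. At such a point we put $s_i=-P(\rho_i)$. Then $s/\tau^4$ is close to $z^*$, and
\begin{equation}\label{res}
\rho^{\bj^*}=\rho,\qquad p_{\bj^*}=\rho_+(\sigma),\qquad |\Omega_n(\rho^\bj)|\ge c\tau^4\ \text{ for }\bj\ne\bj^*.
\end{equation}

We call a function of the resonant point {\it analytic} if it is an integer power of $\tau$ times a holomorphic function of $(\eta',1/\tau)$ on the polydisc. An analytic function which is $O(\tau^{-C})$ for every $C$ vanishes identically. A product of two analytic functions vanishes identically only if one factor does.

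The following lemma is proved in Appendix \ref{appB}.

\begin{lemma}\label{div}
Let $g$ be a symmetric polynomial in $n\ge2$ variables which vanishes at the resonant points. If $n=2$ and $a=0$, then $Q$ divides $g$. In all other cases, $\Omega_n$ divides $g$. In particular, if $g\neq0$ has degree at most $2$ in each variable, then $n=2$, $a=0$ and $g/\Omega_2=\alpha/(\rho_1\rho_2)$ for a constant $\alpha$.
\end{lemma}

\section{Continuation across the spectrum}\label{s3}

Let $n\ge2$ and $z^0=(\ii,\dots,\ii,-1-(n-1)\ii)$. Then $z^0\in D_n$ and $z_N^0=-1$. We denote by $B$ a small open ball centered at $z^0$, with closure in $D_n$, and we shrink it whenever needed. Its intersection with $D_n^*$ consists of the two halves
$$
B^\pm=\{z\in B:\ \pm\im z_N>0\}.
$$
On $B$, put
$$
q=\varrho\big((-\sigma)^{1/4}\big),\qquad r=\varrho\big(\ii(-\sigma)^{1/4}\big).
$$
Then $\sigma+\cP=(\pa_x^2-r^2)(\pa_x^2-q^2)$, and
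\begin{equation}\label{sheets}
r^2=\rho_\pm(\sigma)^2,\qquad q^2=\rho_\mp(\sigma)^2\qquad\text{on }B^\pm.
\end{equation}
On $B$ and for large $\tau$, the ratio $q/\tau$ is close to $1$ and $r/\tau$ is close to $\ii$. In particular we may assume $|p_\bj\pm r|\ge c\tau$ on $B$. The limit of $\re r/\tau$ is positive on $B^+$ and negative on $B^-$.

The key fact is that a tame solution on $B$ contains neither of the free waves $e^{\pm rx}$.

\begin{lemma}\label{key}
Let $V$ and the scalars $h_\bj$ be tame families on $B$ with $(\sigma+\cP)V\approx\sum_\bj h_\bj e^{-p_\bj x}$. Then
$$
V''-q^2V\approx\sum_\bj\frac{h_\bj}{p_\bj^2-r^2}\,e^{-p_\bj x}\qquad\text{on }B.
$$
\end{lemma}

{\it Proof of Lemma \ref{key}.} The difference $y$ of the two sides is tame, and $\varepsilon=y''-r^2y$ is negligible. Let $\mu$ be $r$ or $-r$, and put $u=y'+\mu y$. Then $u'-\mu u=\varepsilon$, so that
\begin{equation}\label{duh}
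u(x)=e^{\mu(x-x_1)}u(x_1)+\int_{x_1}^xe^{\mu(x-x')}\varepsilon(x')\,dx'.
\end{equation}
Taking $(x,x_1)=(0,1)$ shows that $u(0)$ is negligible on the half of $B$ where $\re\mu/\tau$ has a positive limit. Taking $(x,x_1)=(1,0)$ shows that $u(1)$ is negligible on the other half. By Lemma \ref{prop}, both are negligible on $B$.

Now use \eqref{duh} at each $(\tau,z)$, with $x_1=0$ if $\re\mu\le0$ and $x_1=1$ otherwise. The exponentials are then bounded by $1$, so $u$ is negligible in the uniform norm. This holds for both signs of $\mu$. Hence $y$ and $y'$ are negligible in the uniform norm, and the equation for $y$ gives the higher derivatives. \finpf

\begin{proposition}\label{main}
Let $g$ be a symmetric Laurent polynomial, and let $V$ be a tame family on $D_n^*\cup B$ with $(\sigma+\cP)V\approx E[g]$. Then $g$ vanishes at the resonant points, $g/\Omega_n$ is a Laurent polynomial, and
$$
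V\approx E[g/\Omega_n]\qquad\text{on }D_n^*.
$$
\end{proposition}

{\it Proof of Proposition \ref{main}.} By \eqref{fact}, the two families
$$
\Pi\Big(V''-\rho_\mp(\sigma)^2V-\sum_\bj\frac{c_\bj\,g(\rho^\bj)}{p_\bj^2-\rho_\pm(\sigma)^2}\,e^{-p_\bj x}\Big)
$$
are tame on $D_n^*$. By Lemma \ref{key} and \eqref{sheets}, they are negligible on $B^+$ and $B^-$, respectively. By Lemma \ref{prop}, both are negligible on $D_n^*$. Subtracting them and dividing by $\Delta(\sigma)$, we get
\begin{equation}\label{PiV}
\Pi V\approx\sum_\bj c_\bj\,g(\rho^\bj)\,e^{-p_\bj x}\prod_{\bj'\ne\bj}\Omega_n(\rho^{\bj'})\qquad\text{on }D_n^*.
\end{equation}

Evaluate \eqref{PiV} at $x=0$ and at a resonant point. The left side vanishes, and only the term $\bj^*$ remains on the right. By \eqref{res}, the analytic function $g(\rho)$ is $O(\tau^{-C})$ for every $C$, so it vanishes. Lemma \ref{div}, applied to $g$ times a power of $\rho_1\cdots\rho_n$, shows that $g/\Omega_n$ is a Laurent polynomial.

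Finally, $V_0=V-E[g/\Omega_n]$ is tame on $D_n^*\cup B$, and $(\sigma+\cP)V_0\approx0$. The first part of the proof applies to $V_0$ with $g=0$ and without the factor $\Pi$. It gives $V_0\approx0$ on $D_n^*$. \finpf

Lemma \ref{key} and Proposition \ref{main} use no boundary condition. Their proofs are the same on an interval of any length.

We also need to construct solutions. A family $h$ is {\it localized} if each point has a neighborhood on which $e^{c\tau x}h$ is tame for some $c>0$. The families $R(s_i)$ are localized, and so are sums, products and $x$-derivatives of localized families.

\begin{lemma}\label{solve}
Let $h$ be a localized family on $D_n$.
\begin{enumerate}
\item[(a)] The solution $W$ of $(\sigma+\cP)W=h$ which satisfies \eqref{bc} and $W''(0)=0$ is localized on $D_n^*$.
\item[(b)] If $B$ is small enough, there is a tame family $\wh W$ on $B$ which satisfies $(\sigma+\cP)\wh W=h$, \eqref{bc} and
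\begin{equation}\label{theta}
\wh W''(0)=\int_0^1\frac{\sinh rx}{r}\,h(x)\,dx.
\end{equation}
On $B^+\cup B^-$, one has $\wh W=W+\wh W''(0)R(\sigma)$.
\end{enumerate}
\end{lemma}

{\it Proof of Lemma \ref{solve}.} For $\re\rho\ge1$, the Dirichlet Green function of $\pa_x^2-\rho^2$ and its $x$-derivative are bounded by $Ce^{-\re\rho\,|x-x'|}$. Hence its integral operator preserves tame families and localized families, as long as $\re\rho\ge c\tau$ and $|\rho|\le C\tau$. Applying this with $\rho_+(\sigma)$ and then with $\rho_-(\sigma)$ gives (a).

For (b), put
$$
y(x)=\int_x^1\frac{\sinh r(x'-x)}{r}\,h(x')\,dx'.
$$
Then $y''-r^2y=h$ and $y(1)=0$. Choose $c>0$ such that $e^{c\tau x}h$ is tame near $z^0$, and shrink $B$ so that $|\re r|\le c\tau$. Then $y$ is tame on $B$. Let $\wh W$ solve $\wh W''-q^2\wh W=y$ with $\wh W(0)=\wh W(1)=0$. It is tame, and $\wh W''=y$ at both ends. This gives \eqref{bc} and \eqref{theta}. The last assertion follows from the definition of $R(\sigma)$. \finpf

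\section{Proof of Theorem \ref{th1}}\label{s4}

For the ``if'' part, take $\Phi(w)=cw$ and $\wt\Phi(v)=v/c$. Conversely, assume that the systems are equivalent, and let $S=\Phi'(0)$. By Lemma \ref{jets} with $n=1$,
\begin{equation}\label{m}
S\wt R(s)=m(s)R(s),
\end{equation}
where $m$ is holomorphic outside a discrete subset of $\R$. In the same way, $\wt\Phi'(0)R(s)=\wt m(s)\wt R(s)$. Definition \ref{def} gives $m\wt m=1$. Hence $m$ and $1/m$ are tame on $\C_*$.

Put $W_{\{i\}}=\wt R(s_i)$. For $|I|\ge2$, define $W_I$ inductively by
$$
(s_I+\wt\cP)W_I=\wt G[W]_I,\qquad W_I\text{ satisfies \eqref{bc}},\qquad W_I''(0)=0.
$$
Define $V_I$ by \eqref{VI}. Both depend only on $(s_i)_{i\in I}$. By Lemma \ref{solve}(a), $W_I$ is localized on $D^*_{|I|}$. By Lemma \ref{jets} and \eqref{ell}, $V_I$ is tame on $D^*_{|I|}$.

The expressions $\wt G[W]_N$, $G[V]_N$ and $\Phi[W]_N$ involve only proper subsets of $N$, so they are defined on all of $D_n$. Let $\wh W$ be given on $B$ by Lemma \ref{solve}(b), for $\wt\Sigma$ and $h=\wt G[W]_N$. Put $\wh V=S\wh W+\Phi[W]_N$. Lemma \ref{jets} applies with $\wh W$ in place of $W_N$. Hence $\wh V$ is tame on $B$, satisfies \eqref{bc}, and solves $(\sigma+\cP)\wh V=G[V]_N$. Moreover, on $B^+\cup B^-$,
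\begin{equation}\label{hat}
\wh W=W_N+\wh W''(0)\wt R(\sigma),\qquad \wh V=V_N+\wh W''(0)\,m(\sigma)R(\sigma).
\end{equation}
The rest of the proof has three steps.

\begin{center}
{\bf Step 1: an invariant of the first nonlinear term}
\end{center}

In Steps 1 and 2, $n\geq2$ is the least integer such that $g_n$ or $\wt g_n$ is nonzero. Put $M=m(s_1)\cdots m(s_n)$. By \eqref{GR} and \eqref{m}, we have $G[V]_N=ME[g_n]$ and $\wt G[W]_N=\wt E[\wt g_n]$, up to errors $O(e^{-c\tau})$. Let
$$
\Theta_\pm=\sum_\bj\frac{c_\bj\,g_n(\rho^\bj)}{p_\bj^2-\rho_\pm(\sigma)^2},
$$
and define $\wt\Theta_\pm$ in the same way.

Since $\wh V(0)=0$, Lemma \ref{key} gives $\wh V''(0)\approx M\Theta_\pm$ on $B^\pm$. Next,
$$
\int_0^\infty e^{-px}\,\frac{\sinh rx}{r}\,dx=\frac1{p^2-r^2}\qquad\text{for }\re p>|\re r|.
$$
So, if $B$ is small enough, \eqref{theta} gives $\wh W''(0)\approx\wt\Theta_\pm$ on $B^\pm$. By \eqref{hat},
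$$
V_N''(0)+m(\sigma)\wt\Theta_\pm\approx M\Theta_\pm\qquad\text{on }B^\pm.
$$
After multiplication by $\Pi\wt\Pi$, all the terms are tame on $D_n^*$. By Lemma \ref{prop}, the two multiplied relations hold on $D_n^*$. Subtracting them eliminates $V_N$, and \eqref{fact} gives
\begin{equation}\label{inv}
\Pi\wt\Pi\Big(M\Delta(\sigma)\,E[g_n/\Omega_n](0)-m(\sigma)\wt\Delta(\sigma)\,\wt E[\wt g_n/\wt\Omega_n](0)\Big)\approx0\qquad\text{on }D_n^*.
\end{equation}

\begin{center}
{\bf Step 2: the linear parts coincide}
\end{center}

{\it Case 1: $g_n$ does not vanish identically at the resonant points of $\Sigma$.} Evaluate \eqref{inv} at these points. There $\Pi=0$, so the second term disappears and only the summand $\bj^*$ remains in the first.

By \eqref{fact}, $\wt\Pi$ is a product of linear factors. Lemma \ref{point} shows that all of them have modulus at least $c\tau$, except $\wt p_{\bj^*}-\wt\rho_+(\sigma)$. Using also \eqref{res}, we see that
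$$
g_n(\rho)\,\big(\wt p_{\bj^*}-\wt\rho_+(\sigma)\big)
$$
is $O(\tau^{-C})$ for every $C$. Both factors are analytic, so the second one vanishes identically. Subtracting $p_{\bj^*}=\rho_+(\sigma)$, we obtain
$$
\sum_{i=1}^n(\wt\varrho-\varrho)\big(\xi_{j_i^*}(s_i)\big)=(\wt\varrho-\varrho)\big(\xi_+(\sigma)\big).
$$

Suppose that $(\wt\lambda,\wt a)\ne(\lambda,a)$. By \eqref{varrho}, $(\wt\varrho-\varrho)(\xi)\sim d\,\xi^{-l}$ with $d\ne0$ and $l\in\{1,3\}$. Fix $\eta'=(\xi_2^*,\dots,\xi_n^*)$, multiply the last identity by $\tau^l$, and let $\tau\to+\infty$. The limit contradicts Lemma \ref{point}(c). Hence $\wt P=P$.

{\it Case 2: $\wt g_n$ does not vanish identically at the resonant points of $\wt\Sigma$.} Evaluating \eqref{inv} at those points gives $\wt P=P$ in the same way.

{\it Case 3: both symbols vanish at their resonant points.} By Lemma \ref{div}, $n=2$ and
$$
\frac{g_2}{\Omega_2}=\frac{\alpha}{\rho_1\rho_2},\qquad
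\frac{\wt g_2}{\wt\Omega_2}=\frac{\wt\alpha}{\rho_1\rho_2},\qquad
\alpha a=\wt\alpha\wt a=0,\qquad(\alpha,\wt\alpha)\ne(0,0).
$$
We have
\begin{equation}\label{b}
E\Big[\frac1{\rho_1\rho_2}\Big](0)=b(s_1)b(s_2),\qquad b=\frac1\Delta\Big(\frac1{\rho_+}-\frac1{\rho_-}\Big),
\end{equation}
and both $b$ and $1/b$ are tame on $\C_*$.

Take $z_1,z_2>0$. The ratios $\xi_{j_1}(z_1)/\xi_{j_2}(z_2)$ then have nonnegative real parts, whereas the roots of $2X^2+3X+2$ have real part $-3/4$. So $|\Pi\wt\Pi|\ge1$ for large $\tau$, and \eqref{inv} becomes
\begin{equation}\label{feq}
\alpha H(s_1)H(s_2)\approx\wt\alpha\,H(s_1+s_2)F(s_1+s_2),\qquad
H=\frac{mb}{\wt b},\quad F=\frac{\wt\Delta\,\wt b}{\Delta\,b}.
\end{equation}
The families $H$ and $F$ and their inverses are tame. Hence both $\alpha$ and $\wt\alpha$ are nonzero, and $a=\wt a=0$.

For $s=\tau^4$, compute $H(s)H(s)H(2s)$ from \eqref{feq}, grouping the factors in the two possible ways. This gives $F(2s)\approx F(3s)$. On the other hand, $\rho_+\rho_-=\sqrt s$ and $\rho_+^2+\rho_-^2=-\lambda$, so that $(\Delta b)^2=-(2\sqrt s+\lambda)/s$. Therefore
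$$
F(s)^2=\frac{2\sqrt s+\wt\lambda}{2\sqrt s+\lambda}=1+\frac{\wt\lambda-\lambda}{2\sqrt s}+O(1/s).
$$
It follows that $\wt\lambda=\lambda$. Thus $\wt P=P$ in all cases.

\begin{center}
{\bf Step 3: the nonlinearities coincide}
\end{center}

Now $\wt R=R$. By \eqref{m} and \eqref{ell}, wherever $R(s)$ is defined,
$$
|m(s)|\,|R(s)|_{L^2}\le C|R(s)|_{C^k}\le C(1+|s|)^C|R(s)|_{L^2}.
$$
So the singularities of $m$ are removable and $m$ is a polynomial. The same holds for $\wt m=1/m$. Hence $m$ is a nonzero constant $c$, which is real by \eqref{m}. Replacing $\Phi$ by $\Phi/c$ and $G$ by $c^{-1}G(c\,\cdot)$, we may assume that $m=1$. It remains to prove that $\wt G=G$.

We prove by induction on $n$ that
\begin{equation}\label{ind}
g_n=\wt g_n,\qquad V_N\approx W_N\ \text{ on }D_n^*.
\end{equation}
For $n=1$ both symbols are zero and $V_N=W_N$. Let $n\ge2$, and assume \eqref{ind} for all smaller integers. Then $V_I\approx W_I$ on $D_n$ for every proper subset $I$ of $N$. By \eqref{GR},
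$$
G[V]_N-\wt G[W]_N\approx E[g_n-\wt g_n]\qquad\text{on }D_n.
$$

By \eqref{hat} with $m=1$, the families $V_N-W_N$ and $\wh V-\wh W$ agree on $B^+\cup B^-$. Together they define a tame family $Z$ on $D_n^*\cup B$, and $(\sigma+\cP)Z\approx E[g_n-\wt g_n]$. By Proposition \ref{main}, $g_n-\wt g_n$ vanishes at the resonant points, and
$$
Z\approx E[(g_n-\wt g_n)/\Omega_n]\qquad\text{on }D_n^*.
$$

Suppose that $g_n\ne\wt g_n$. By Lemma \ref{div}, $n=2$ and the quotient is $\alpha/(\rho_1\rho_2)$ with $\alpha\ne0$. Since $Z(0)=0$, formula \eqref{b} gives $b(s_1)b(s_2)\approx0$, which is false. Hence $g_n=\wt g_n$ and $Z\approx0$. This proves \eqref{ind}.

The analytic functions $G$ and $\wt G$ have the same Taylor series, and Theorem \ref{th1} follows. \finpf

\section{Proof of Theorem \ref{th2}}\label{s5}

If (ii) holds, then (i) holds with $\Phi(w)=\kappa(w)$ or $\Phi(w)=\kappa(w_x/(1+w))$. We now assume (i) and prove (ii) in three steps.

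\begin{center}
{\bf Step 1: the formal linearization has no resonant pole}
\end{center}

Define symmetric rational functions by $\phi_1=1$ and, for $n\geq2$, by $\phi_n=\gamma_n/\Omega_n$, where
\begin{equation}\label{rec}
\gamma_n(\rho)=\sum g_l\Big(\sum_{i\in I_1}\rho_i,\dots,\sum_{i\in I_l}\rho_i\Big)\prod_{\nu=1}^l\phi_{|I_\nu|}\big((\rho_i)_{i\in I_\nu}\big).
\end{equation}
The outer sum runs over the partitions $\{I_1,\dots,I_l\}$ of $N$ with $l\ge2$. We claim that, for $n\ge2$, $\gamma_n$ is a Laurent polynomial which vanishes at the resonant points. By Lemma \ref{div}, $\phi_n$ is then a Laurent polynomial too.

Let $V_I$ be the differential of order $|I|$ of $\Phi$ at $0$, applied to $(R(s_i))_{i\in I}$. The real and imaginary parts of $e^{st}R(s)$ are trajectories of $\Sigma(\lambda,a,0)$, and so are their linear combinations. Differentiating \eqref{gen} along these combinations gives $(s_I+\cP)V_I=G[V]_I$. By \eqref{ell}, each $V_I$ is tame on $\C_*^{|I|}$.

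Put $J_n=\prod_{i=1}^nJ(-\rho_i)$. We prove the claim by induction, together with
$$
V_N\approx E[J_n\phi_n]\qquad\text{on }D_n^*.
$$
For $n=1$ this relation follows from \eqref{R}. If both assertions hold below $n$, then $\gamma_n$ is a Laurent polynomial, and $G[V]_N\approx E[J_n\gamma_n]$ on $D_n$. The polynomial $J_n$ does not vanish at the resonant points for large $\tau$. So Proposition \ref{main} gives both assertions for $n$.

\begin{center}
{\bf Step 2: normalization of the quadratic term}
\end{center}

Let $G_{13}(v)$ be the mixed second derivative of $G$ with respect to $v_x$ and $v_{xxx}$, at the point $(v,0,0,0)$. A substitution $v=\kappa(u)$ with $\kappa(0)=0$ and $\kappa'(0)=1$ preserves the form of \eqref{gen}, the polynomial $P$ and property (i). It replaces $G_{13}$ by
$$
\kappa'\,G_{13}(\kappa)-4\kappa''/\kappa'.
$$
Solving the equation $4\kappa''=(\kappa')^2G_{13}(\kappa)$, we may therefore assume that $G_{13}=0$. This means that the monomial $\rho_1^3\rho_2$ occurs in no symbol $g_n$. In $\Omega_n$ it has the coefficient $4$.

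Recall that $\gamma_2=g_2$ has degree at most $3$ in each variable. If $a\ne0$, Step 1 and Lemma \ref{div} show that $g_2$ is a constant multiple of $\Omega_2$, so $g_2=0$.

Let $a=0$. Then $g_2/Q$ is a symmetric polynomial of degree at most $1$ in each variable. By the normalization it has no term $\rho_1\rho_2$. Thus
$$
g_2=\big(\alpha+\beta(\rho_1+\rho_2)\big)Q,\qquad \phi_2=\frac{\alpha+\beta(\rho_1+\rho_2)}{\rho_1\rho_2},
$$
with $\alpha,\beta\in\R$. By \eqref{rec}, $\rho_1\rho_2\rho_3\gamma_3$ is a polynomial whose value at $\rho_3=0$ is
$$
g_2(\rho_1,\rho_2)\,\big(\alpha(\rho_1+\rho_2)+2\beta\rho_1\rho_2\big).
$$
By Step 1 and Lemma \ref{div}, this polynomial in three variables is divisible by $\Omega_3$. Since $\Omega_3(\rho_1,\rho_2,0)=\rho_1\rho_2Q$, we find that $\rho_1\rho_2$ divides $\alpha(\rho_1+\rho_2)\big(\alpha+\beta(\rho_1+\rho_2)\big)$. Hence $\alpha=0$.

In all cases $g_2=\beta(\rho_1+\rho_2)Q$, with $\beta a=0$.

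\begin{center}
{\bf Step 3: the quadratic term determines the equation}
\end{center}

Let $\overline G$ be the nonlinearity of the equation
\begin{equation}\label{model}
u_t+\pa_x\big[(\pa_x+\beta u)^3u+\lambda(\pa_x+\beta u)u\big]+au=0.
\end{equation}
This equation satisfies (i), with $\Phi(w)=w_x/(1+\beta w)$. The function $\overline G$ contains no term $u^lu_xu_{xxx}$. Its quadratic part is $-\beta(4uu_{xxx}+10u_xu_{xx}+2\lambda uu_x)$, whose symbol is $\beta(\rho_1+\rho_2)Q=g_2$.

Suppose that $G\ne\overline G$, and let $n\ge3$ be the least integer with $g_n\ne\overline g_n$. By \eqref{rec}, $\gamma_n-\overline\gamma_n=g_n-\overline g_n$. Step 1 applies to both equations, so this difference vanishes at the resonant points. It is therefore divisible by $\Omega_n$. As $\Omega_n$ has degree $3$ in each variable, the quotient is a constant. The coefficient of $\rho_1^3\rho_2$ shows that this constant is zero, a contradiction.

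Thus $G=\overline G$. If $\beta=0$, equation \eqref{model} is linear. If $\beta\ne0$, then $a=0$ and $\beta u$ solves \eqref{HC}. This proves (ii).

Finally, if $G$ does not depend on $v_{xxx}$, no substitution is needed in Step 2. Then $G=\overline G$ forces $\beta=0$, and so $G=0$. \finpf

\section{Proof of Theorem \ref{th3}}\label{s6}

Here $a=0$ and $n=2$. Put $h=-\big(R(s_1)R(s_2)\big)'$, so that $h\approx E[\rho_1+\rho_2]$. The polynomial $\rho_1+\rho_2$ does not vanish at the resonant points. By Proposition \ref{main}, it suffices in each case to assume that $\Phi$ exists and to produce a tame family $Y$ on $\C_*^2$ with
\begin{equation}\label{goal}
(\sigma+\cP)Y\approx h.
\end{equation}

{\it Proof of (i).} Let $X(t)=\pa_w^2\Phi(t,0)\big(R(s_1),R(s_2)\big)$. Differentiating \eqref{KS} twice, as in Section \ref{s5}, gives
$$
(\pa_t+\sigma+\cP)X=h
$$
in the sense of distributions. Choose a Gevrey function $\chi\in C_c^\infty(0,T)$ with $\int\chi=1$ and $|\chi^{(l)}|\le C^{l+1}(l!)^2$, and put $X_l=\int\chi^{(l)}(t)X(t)\,dt$. Then
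\begin{equation}\label{chain}
(\sigma+\cP)X_0=X_1+h,\qquad(\sigma+\cP)X_l=X_{l+1}\quad(l\ge1).
\end{equation}

Let $K$ be the integer part of $\tau$, and put
$$
Y=\sum_{l=0}^K\frac1{l!}\,\pa_{s_1}^lX_l.
$$
We have $(\sigma+\cP)\pa_{s_1}^lX_l=\pa_{s_1}^l\big((\sigma+\cP)X_l\big)-l\,\pa_{s_1}^{l-1}X_l$. By \eqref{chain}, the sum telescopes:
$$
(\sigma+\cP)Y=h+\frac1{K!}\,\pa_{s_1}^KX_{K+1}.
$$

On compact subsets of $\C_*^2$, we have $|X_l|_{L^2}\le\tau^CC^{l}(l!)^2$. Iterating \eqref{ell} with \eqref{chain} gives, for each $j$ and large $\tau$,
$$
|X_l|_{H^j}\le\tau^{C_j}(C\tau^2)^l\qquad\text{for }l\le K+1.
$$
We apply Cauchy's estimates in $s_1$ on discs of radius $c\tau^4$. They bound the term of index $l$ in $Y$ by $\tau^{C_j}(C\tau^{-2})^l$, and the remainder by $\tau^{C_j}(C\tau^{-2})^K$, with new constants. So $Y$ is tame and \eqref{goal} holds.

{\it Proof of (ii).} We work on $(x_0,1)$, and $R(s)$ now denotes the function \eqref{R} for this interval. Let $w\in H^4(x_0,1)$ be small, with $w(1)=w''(1)=0$. Extend it to a small function in $H^4(0,1)$ which vanishes near $0$, and take this as the initial datum of the linear system. At $t=0$, the weak form of \eqref{KS} gives
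\begin{equation}\label{weak}
\int_{x_0}^1\big(\Phi_0'(w)\wt\cP w\big)\varphi\,dx
=\int_{x_0}^1\Big(\Phi_0(w)\,\cP\varphi-\frac12\Phi_0(w)^2\varphi'\Big)dx
\end{equation}
for all smooth $\varphi$ which vanish near $x_0$ and satisfy $\varphi(1)=\varphi''(1)=0$.

Let $S=\Phi_0'(0)$. The linear part of \eqref{weak} shows that $S$ maps the solutions of $(s+\wt\cP)w=0$ with $w(1)=w''(1)=0$ to solutions of $(s+\cP)v=0$ with $v(1)=v''(1)=0$. Both spaces have dimension two, and $S$ is injective. Hence $w_i=S^{-1}R(s_i)$ satisfies $\wt\cP w_i=-s_iw_i$ and $w_i(1)=w_i''(1)=0$.

The quadratic part of \eqref{weak} now shows that $Y=\Phi_0''(0)(w_1,w_2)$ solves $(\sigma+\cP)Y=h$. Since $S^{-1}$ is bounded, \eqref{ell} shows that $Y$ is tame. Thus \eqref{goal} holds on $(x_0,1)$, and the proof is complete. \finpf

\appendix

\section{Taylor expansion of the trajectories}\label{appA}

{\it Proof of Lemma \ref{jets}.} Consider the pairs $d_I=(W_I,\,W_I''(0)e^{s_It})$, each made of an initial datum and a control. Their real and imaginary parts span a finite dimensional real space $\mathcal D$.

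For $d=(w^0,f)\in\mathcal D$, we seek the solution of $\wt\Sigma$ in the form
$$
w=u-\frac16f(t)(x^3-3x^2+2x).
$$
Then $u$ solves a semilinear equation for the sectorial operator $\pa_x^4$ with $u=u_{xx}=0$ at both ends. The lower order terms define a smooth map of $(t,u,d)$ with values in $L^2$, where $u$ lies in the subspace of $H^3$ given by these boundary conditions. This subspace is the domain of the power $3/4$ of the operator, and it contains $u(0)$.

We use the standard theorem on smooth dependence for such equations \cite[Section 3.4]{He}. For small $d$, the solution exists on $[0,1]$ and depends smoothly on $d$ in $C^0([0,1];H^3)$. For $t>0$, it is smooth in $(d,t)$ with values in $H^3$. Solving the equation for $w_{xxxx}$ and iterating shows that $w(d)$ is smooth in $(d,t,x)$ for $t>0$. Consequently, for small $d$, $\Phi(w(d))$ is a trajectory of $\Sigma$ on $(1/2,1)$ which depends smoothly on $d$.

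The equations for $w(d)$ and $\Phi(w(d))$ hold identically in $d$. So they hold for the Taylor series at $d=0$, and for the complexifications of these series. In them we substitute
$$
d=\sum_I\epsilon_Id_I,\qquad \epsilon_I=\prod_{i\in I}\epsilon_i,
$$
where the $\epsilon_i$ are commuting variables with $\epsilon_i^2=0$. The coefficient of $\epsilon_I$ in $w(d)$ solves a linear problem with data $d_I$, whose source is given by the coefficients of lower order. By induction on $|I|$ and uniqueness, this coefficient is $e^{s_It}W_I$.

By the chain rule, the coefficient of $\epsilon_I$ in $\Phi(w(d))$ is $e^{s_It}V_I$. The equations of $\Sigma$ then give \eqref{bc} and $(s_I+\cP)V_I=G[V]_I$. The smoothness of $V_I$ follows from this differential equation, by induction on $|I|$. \finpf

\section{On the resonance polynomials}\label{appB}

{\it Proof of Lemma \ref{div}.} The resonant points contain a nonempty open subset of the hypersurface $\Omega_n=0$, on which all $\rho_i$ are nonzero. A polynomial which vanishes on a nonempty open subset of the zero set of an irreducible polynomial is divisible by that polynomial. It remains to check irreducibility.

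Let $n=3$. At a nonzero critical point of $\omega_3$, one has $\rho_i^3=(\rho_1+\rho_2+\rho_3)^3$ for each $i$. So $1$ would be a sum of three cube roots of unity. This is impossible, since such a sum has modulus $0$, $\sqrt3$ or $3$. Two nonconstant factors of $\omega_3$ would have a common zero in the projective plane, and this would be a critical point. Hence $\omega_3$ is irreducible.

For $n>3$, the form $\omega_n$ restricts to $\omega_3$ on $\rho_4=\dots=\rho_n=0$, so it is irreducible as well. Therefore $\Omega_n$, whose leading part is $\omega_n$, is irreducible for $n\ge3$.

Let $n=2$. Near the resonant points, $e_1=\rho_1+\rho_2$ and $e_2=\rho_1\rho_2$ are local coordinates, and $g$ is a polynomial in $(e_1,e_2)$. If $a=0$, the resonant points lie on the zero set of $Q=4e_1^2-2e_2+2\lambda$, which is irreducible in $\C[e_1,e_2]$. If $a\ne0$, then
$$
\Omega_2=4e_2\,e_1^2-(2e_2^2-2\lambda e_2+a).
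$$
Its two coefficients as a polynomial in $e_1$ are coprime. Their quotient has a simple pole at $e_2=0$, so it is not a square in $\C(e_2)$. Hence $\Omega_2$ is irreducible in $\C[e_1,e_2]$.

The last assertion of the lemma follows because $\Omega_n$ has degree $3$ in each variable and $Q$ has degree $2$. \finpf

\end{document}
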